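\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\PNEXP}{\mathrm{P}^{\mathrm{NEXP}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vc}{\mathrm{vc}}

\title{The Complexity of the Optimal Choice\\ in DPLL and Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DPLL solver has to pick a variable to branch on, and a resolution prover
has to pick two clauses to resolve. We study how hard it is to make the
first choice so that a smallest proof can still be reached. Liberatore
showed this problem $\Delta^p_2[\log n]$-hard for DPLL, and both NP-hard
and coNP-hard for regular resolution. We prove that it is
$\PNEXP$-complete for regular and for general resolution, even when
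clauses have at most four literals. For DPLL and backtracking, dynamic
programming finds an optimal branching variable among $n$ in time $3^n$,
up to polynomial factors. We prove that an algorithm with any smaller base
would decide the satisfiability of an arbitrary, not necessarily clausal,
formula $\varphi$ on $N$ variables in time
$2^{(1-\varepsilon)N}\poly(|\varphi|)$ for some $\varepsilon>0$. Assuming
that this is impossible, $3$ is the optimal base, both for choosing the
variable and for computing the optimal tree size.
\end{abstract}

\section{Introduction}

The size of the proof that DPLL or resolution produces for an
unsatisfiable formula depends on the choices made along the way. Solvers
make these choices heuristically, and it is natural to ask what it would
cost to make them optimally. Liberatore proved that recognizing an optimal
branching variable for DPLL is NP-hard and coNP-hard~\cite{lib00}, and
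later that it is $\Delta^p_2[\log n]$-hard~\cite{lib06}. The second paper
also shows that recognizing an optimal first step of regular resolution is
NP-hard and coNP-hard. None of these bounds comes with a matching
algorithm. For resolution, that paper suggests that the problem may not
even belong to PSPACE.

For resolution we close the gap. Recognizing an optimal first step is
complete for $\PNEXP$, the class of problems solvable in polynomial time
with an oracle for nondeterministic exponential time
(Theorem~\ref{thm-orp}). This holds for regular and for general
resolution, with clauses of at most four literals, and rests on no
assumption. It follows that the problem is in neither NP nor coNP, and
that it is outside PSPACE unless $\mathrm{PSPACE}=\NEXP$.

For DPLL we strengthen the hardness in a different direction, that of
running time. A formula on $n$ variables has $3^n$ partial assignments,
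and an optimal branching variable can be found by tabulating all of them.
We reduce the satisfiability of an arbitrary propositional formula
$\varphi$ on $N$ variables to the optimal tree size of a set of clauses on
about $N/\log_2 3+O(\log|\varphi|)$ variables (Theorem~\ref{thm-red}).
Unless formula satisfiability can be decided exponentially faster than by
exhaustive search, the base $3$ therefore cannot be lowered
(Corollary~\ref{cor-three}). Under this assumption, a single optimal
choice costs exponentially more in the worst case than a whole run of DPLL
with the worst choices, which branches fewer than $2^n$ times.

Section~\ref{sec-prel} contains the definitions and two auxiliary
constructions. Section~\ref{sec-dpll} deals with DPLL and backtracking,
and Section~\ref{sec-res} with resolution. Section~\ref{sec-concl}
compares the results with earlier work and lists some open questions.

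\section{Preliminaries}
\label{sec-prel}

Unless it is called \emph{arbitrary}, a formula is a set of clauses.
Clauses contain no complementary literals, and $\bot$ is the empty clause.
An arbitrary formula is any expression built with $\wedge,\vee,\neg$. The
length of a formula $F$ is $|F|$. We identify a partial assignment $\rho$
with the set of literals it makes true, and write $\neg\rho$ for the
disjunction of their negations. The formula $F|\rho$ results from $F$ by
deleting satisfied clauses and false literals. As in~\cite{lib06},
\[
C\vee F=\{C\vee C' \mid C'\in F\},\qquad
F\cdot G=\{C\vee C'\mid C\in F,\ C'\in G\},
\]
where tautologies are dropped.

\subsection{Backtracking and DPLL}

A \emph{tree for $F$} is a binary decision tree, with no variable repeated
on a path, such that the assignment at each leaf falsifies a clause of
$F$. Let $L(F)$ be the least number of leaves of such a tree, or $\infty$
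if $F$ is satisfiable. For every variable $z$,
\[
L(F|z),\ L(F|\neg z)\ \le\ L(F)\ \le\ L(F|z)+L(F|\neg z).
\]
The \emph{size} of a tree is its number of branching nodes, so an optimal
backtracking search tree has size $L(F)-1$.

DPLL simplifies the formula before each branching. It repeatedly makes
true any literal that forms a unit clause or whose negation does not occur
(a monotone literal). These steps are not counted in the size of its
search tree.

We treat the two procedures together by means of an intermediate measure.
Let $P$ be a set of variables, which we call \emph{protected}. Put
$\ell_P(F)=1$ if $\bot\in F$. Otherwise, $\ell_P(F)$ is the least of the
following numbers, or $\infty$ if there is none:
\begin{itemize}
\item $\ell_P(F|z)+\ell_P(F|\neg z)$, for a variable $z$ not yet assigned
(\emph{branching});
\item $\ell_P(F|l)$, for a unit clause $l\in F$ whose variable is not
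protected (\emph{propagation}).
\end{itemize}
The next lemma applies the duplication of variables
of~\cite[Lemma~1]{lib00} to $P$ only.

\begin{lemma}
\label{lem-twin}
Let $F^P$ be obtained from $F$ as follows. For each $z\in P$ take a new
variable $z'$, replace $z$ by $z\vee z'$ and $\neg z$ by
$\neg z\vee\neg z'$, and add the clauses $z\vee\neg z'$ and
$\neg z\vee z'$. The optimal DPLL search trees of $F^P$ have size
$\ell_P(F)-1$.
\end{lemma}

\begin{proof}
The value $\ell_\emptyset(G)$ does not increase when clauses are added to
$G$ or a variable is assigned. This follows by induction: make the same
first move, or skip it if its variable is the assigned one. Hence
$\ell_\emptyset(G|l)=\ell_\emptyset(G)$ when $l$ is a unit clause of $G$.
The same holds when $l$ is monotone, because then $G|l\subseteq G$. Thus
simplification preserves $\ell_\emptyset$. On a simplified formula only
branchings are available, so the optimal DPLL size of $G$ is
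$\ell_\emptyset(G)-1$.

In $F^P$, assigning $z$ or $z'$ creates a unit clause that gives the other
the same value. The result is the translation of $F|z$ or of $F|\neg z$.
The unit clauses of $F^P$ are exactly the unprotected unit clauses of $F$.
So $\ell_\emptyset(F^P)$ and $\ell_P(F)$ obey the same recursion.
\end{proof}

\subsection{Resolution}

A resolution \emph{step} derives $A\vee B$ from $A\vee x$ and
$B\vee\neg x$; the variable $x$ is its \emph{pivot}. A refutation of $F$
is a DAG of steps whose leaves are clauses of $F$ and whose root is
$\bot$. We assume that every node has a path to the root. The refutation
is \emph{regular} if no path has the same pivot twice. Its size is its
number of steps. An unsatisfiable formula on $n$ variables has a regular
refutation of size less than $2^n$. We need the following standard fact.

\begin{lemma}
\label{lem-restr}
Let $\Pi$ be a refutation of $F$, in which we also allow a clause to be
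weakened to a superset at no cost. For every $\rho$ there is a refutation
$\Pi'$ of $F|\rho$ without weakenings, regular if $\Pi$ is, with an
injection from its steps to those of $\Pi$. The image of a step has the
same pivot, and its clause contains the clause of that step and is not
satisfied by $\rho$.
\end{lemma}

\begin{proof}
Going from the leaves to the root, we give each clause $C$ not satisfied
by $\rho$ a subclause of $C|\rho$. A leaf gets $C|\rho$, and a weakening
copies the clause given to its premise. If the pivot of a step is
assigned, copy from the premise whose pivot literal is false. Otherwise
both premises have been given clauses. Copy one that lacks the pivot if
there is one, and resolve them if not. Finally, contract the copies and
delete the unused nodes.
\end{proof}

\subsection{The Problems}

The three problems below are those of~\cite{lib06}. The first two have a
version for backtracking and one for DPLL. The third was posed for regular
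resolution, and we also consider it for general resolution.

\begin{description}
\item[\textsc{Optimal branching variable} (OBV).] Given $F$ and a variable
$x$, decide whether some optimal search tree of $F$ branches on $x$ first.
\item[\textsc{Optimal tree size} (OTS).] Given $F$ and a number $k$ in
binary, decide whether $F$ has a search tree of size at most $k$.
\item[\textsc{Optimal resolution pair} (ORP).] Given $F$ and two of its
clauses, decide whether some smallest refutation of $F$ resolves these two
leaves with each other.
\end{description}

Completeness refers to polynomial-time many-one reductions. The lower
bound for DPLL, and nothing else in the paper, uses the following
assumption.

\begin{assumption}
\label{ass}
There is no $\varepsilon>0$ such that the satisfiability of an arbitrary
formula $\varphi$ on $N$ variables can be decided in time
$2^{(1-\varepsilon)N}\poly(|\varphi|)$.
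\end{assumption}

Assumptions of this kind were proposed by Abboud et al.~\cite{ahvw}. This
one follows from the strong exponential time hypothesis for $k$-CNF, but
does not require it. The difference matters, since a refutation of the
exponential time hypothesis has recently been claimed (see~\cite{dl}). We
know of no way to contradict Assumption~\ref{ass} from a subexponential
algorithm for 3-SAT: the usual translation into 3-CNF adds a variable for
every connective.

\subsection{Two Families of Formulae}

The first family forces a tree to assign almost all variables on some
path. Such formulae are due to Pudl\'ak and Impagliazzo~\cite{pi}. We give
a proof along their lines because we need a bound on the time of the
construction.

\begin{lemma}
\label{lem-deep}
For every $\varepsilon\in(0,1)$ there is a constant $r$ with the following
property. For all large $t$, one can construct in time $2^{O(t)}$ an
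unsatisfiable formula $\Phi$ on $t$ variables, with $O(t)$ clauses of at
most $r$ literals, such that every tree for $\Phi$ has a leaf at depth at
least $(1-\varepsilon)t$.
\end{lemma}

\begin{proof}
Let $\theta=\varepsilon/4$, and choose $q$ with $2^{-q}\le\varepsilon/2$.
Choose $\beta\in(0,1)$ so small that a set of $3t$ elements has fewer than
$\exp(\theta^2t/2)$ subsets of size at most $\beta t$. Let
$\eta=\beta4^{-q}/6$, and choose $r$ with $(1-2\eta/3)^r\le\theta$.

Take a $3t\times t$ matrix over $\mathbb F_2$ with independent columns,
each the sum of $r$ independent uniformly random unit vectors. Call a set
$J$ of rows \emph{medium} if $\eta t\le|J|\le\beta t$. Each coordinate of
the sum of a medium set is $1$ with probability
$\frac12(1-(1-\frac{2|J|}{3t})^r)\ge\frac12-\frac\theta2$. By Hoeffding's
inequality, the sum has fewer than $(\frac12-\theta)t$ ones with
probability at most $\exp(-\theta^2t/2)$. The expected number of medium
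sets for which this happens is below $1$. Fix the columns one at a time
without increasing the conditional expectation, which is computable in
time $2^{O(t)}$. In the resulting matrix, the sum of every medium set has
at least $(\frac12-\theta)t$ ones.

The matrix has at most $rt$ ones, so we can keep $2t$ rows with at most
$r$ ones each. The sets of kept rows with sum zero form a space $Z$ of
dimension at least $t$, and none of them is medium. Since $2\eta\le\beta$,
those of size below $\eta t$ form a subspace $Z_0$. It is proper, as it
has fewer than $2^t$ elements. Choose right-hand sides whose sum is $0$ on
every set in $Z_0$ and $1$ on some set in $Z$. The resulting linear system
is unsolvable, but any subsystem of at most $\beta t$ equations is
solvable. Let $\Phi$ encode each equation by clauses on its own variables.

Let $\mu(\alpha)$ be the least number of equations having no common
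solution that extends $\alpha$. In a tree for $\Phi$, we have
$\mu>\beta t$ at the root and $\mu\le1$ at the leaves. The value at a node
is at most the sum of the values at its children. Follow the child with
the larger value. For each $j=1,\dots,q$, this path meets a node with
$\beta t4^{-j}/2<\mu\le\beta t4^{-j}$. Let $J_j$ be a set of equations
attaining $\mu$ there. By minimality, its sum involves only variables
assigned at that node.

The symmetric difference of a nonempty subfamily of $J_1,\dots,J_q$ with
least index $j$ has size between $\beta t4^{-j}(\frac12-\frac13)$ and
$\beta t/3$, so it is medium. We obtain $2^q-1$ row sums, each with at
least $(\frac12-\theta)t$ ones, all on variables assigned along the path.
By linearity, a variable occurs in at most $2^{q-1}$ of them. The path
therefore assigns at least $(1-2^{-q})(1-2\theta)t\ge(1-\varepsilon)t$
variables.
\end{proof}

The second family turns the value of an expression into a difference of
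one leaf. An \emph{expression} of height $0$ is one of the constants true
and false. An expression of height $j$ has the form
$\psi=(\psi_{00}\wedge\psi_{01})\vee(\psi_{10}\wedge\psi_{11})$, with
each $\psi_{iv}$ of height $j-1$. Put $S(\mathrm{true})=\{\bot\}$,
$S(\mathrm{false})=\emptyset$, and
\[
S(\psi)=\{z_j^0,\ z_j^1\}\cup\bigcup_{i=0,1}
\Big[\big(\neg z_j^i\vee w_j\vee S(\psi_{i0})\big)\cup
\big(\neg z_j^i\vee\neg w_j\vee S(\psi_{i1})\big)\Big].
\]
The four subexpressions use the same variables, so there are only $3j$
variables in all. We write $S_j$ for $S(\psi)$ when all constants are
true. Each position of a constant has its own clause in $S_j$, and
$S(\psi)$ is $S_j$ without the clauses of the false positions.

\begin{lemma}
\label{lem-eval}
If $\psi$ has height $j$, then $L(S(\psi))\ge2^{j+1}-1$, with equality if
and only if $\psi$ is true.
\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is clear. If $\psi_{i0}$ and
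$\psi_{i1}$ are true, branch on $z_j^i$ and, where it is true, on $w_j$.
This gives a tree with $1+2(2^j-1)$ leaves.

Conversely, take a tree for $S(\psi)$. Call a node \emph{live} if neither
$z_j^0$ nor $z_j^1$ is false there. At a live leaf, $w_j$ and at least one
$z_j^i$ are assigned. For each $v$, the live leaves with $w_j=v$ are the
leaves of a tree for $S_{j-1}$, so there are at least $2^j-1$ of them.
Each live node that branches on some $z_j^i$ contributes at least one
further leaf, below its false child. There is at least one such node, and
there are at least two unless the root is one of them. This proves the
inequality.

If equality holds, the root branches on some $z_j^i$, and $z_j^{1-i}$ is
unassigned at all live leaves. The live leaves with $w_j=v$ then form a
tree for $S(\psi_{iv})$ with exactly $2^j-1$ leaves. Hence $\psi_{i0}$ and
$\psi_{i1}$ are true.
\end{proof}

\section{DPLL and Backtracking}
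\label{sec-dpll}

The recursions for $L$ and $\ell_\emptyset$ can be evaluated on all $3^n$
partial assignments. Thus OBV and OTS can be solved in time
$3^n\poly(|F|)$, for backtracking and for DPLL.

For the lower bound, we build a formula with so many optimal trees that
their leaves together include $3^{(1-\varepsilon)n}$ partial assignments.
Each of these encodes an assignment of a given formula $\varphi$. We then
add clauses that save one leaf if the encoded assignment satisfies
$\varphi$. Most of the work is in showing that nothing can be saved when
$\varphi$ is unsatisfiable.

\subsection{Blocks}

Fix an integer $a\ge2$, and let $d=2\lceil\log_2(16a)\rceil$.

\begin{definition}
A \emph{block} consists of a set $X$ of $3a$ variables and two sets
$Y^0,Y^1$ of $d$ variables each. A \emph{certificate} for $v\in\{0,1\}$ is
a partial assignment that, for some $o\in\{0,1\}$, sets $a$ variables of
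$X$ to $o$, assigns all of $Y^o$ with parity $v$, and assigns nothing
else. A partial assignment \emph{shows} $v$ if it contains a certificate
for $v$.
\end{definition}

A total assignment shows at least one value, and may show both. A block
combines a pointer, as in~\cite{rm}, with the substitution of parities, as
in~\cite{urq11}. Its useful feature is that \emph{any} $2a-1$ variables of
$X$ suffice to obtain a pointer $o$.

For a partial assignment $\sigma$ of a block, let $p_o$ be $a$ minus the
number of variables of $X$ set to $o$. Let $d_o$ be the number of
unassigned variables of $Y^o$, and let $e=2d-d_0-d_1$. When $p_0,p_1\ge1$,
put
\[
R_o=\binom{p_0+p_1-1}{p_o},\qquad M=\binom{p_0+p_1-2}{p_0-1}.
\]
We also use the first formula when $p_o=0<p_{1-o}$, where it gives $R_o=1$
and $R_{1-o}=0$. For $p_0,p_1\ge1$ we have
\begin{equation}
\label{eq-binom}
\frac{R_o}{R_0+R_1}=\frac{p_{1-o}}{p_0+p_1}\ge\frac1{2a},\qquad
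\frac{R_0+R_1}{M}=\Big(\frac1{p_0}+\frac1{p_1}\Big)(p_0+p_1-1)\le4a .
\end{equation}

We bound tree sizes by a weighted adversary argument, in the style of the
games of~\cite{pi,bgl}. The adversary either has committed to a value for
a block, or gives it a weight that measures the branching still needed to
obtain one.

\begin{definition}
A \emph{rating} of $\sigma$ is a value or a weight allowed by one of the
following rules. Brackets denote $1$ if the condition holds and $0$
otherwise.
\begin{description}
\item[(V)] The value $v$, if some total extension of $\sigma$ does not
show $1-v$.
\item[(W1)] The weight $2^{d-1-e}(2^{[d_1<d]}R_0+2^{[d_0<d]}R_1)$, if
$p_0,p_1\ge1$ and $e<d$.
\item[(W2)] The weight $2^{\max(d_0,d_1,1)-2}M$, if $p_0,p_1\ge1$, unless
$Y^0$ and $Y^1$ are fully assigned with equal parities.
\item[(W3)] The weight $2^{d_o-1}$, for any $o$ with $p_{1-o}\ge1$ and
$d_o\ge1$.
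\item[(W4)] The weight $2^{\min(d_0,d_1)-1}$, if $d_0,d_1\ge1$.
\end{description}
\end{definition}

An assignment may have several ratings, or none. All weights are at least
$1/2$. An assignment that has a weight shows no value, and one that has
the value $v$ does not show $1-v$. The \emph{children} of $\sigma$ at an
unassigned variable $z$ are $\sigma\cup\{z\}$ and $\sigma\cup\{\neg z\}$.

\begin{lemma}
\label{lem-rate}
For every rating of $\sigma$ and every unassigned variable $z$ of the
block, one of the following holds.
\begin{description}
\item[Keep:] some child has the same value, or a weight at least as large.
\item[Split:] the rating is a weight $\kappa$, and the children have
weights with sum at least $\kappa$.
\item[Decide:] the rating is a weight $\kappa\le1$, with $\kappa=1/2$ if
$z\in X$, and the children have opposite values.
\end{description}
\end{lemma}

\begin{proof}
For (V), keep the child that agrees with the total extension.

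For (W4), keep if $z\in X$. Split if $z\in Y^o$ and $d_o\ge2$. If
$z\in Y^o$ and $d_o=1$, decide: each child has the parity of $Y^o$ as its
value, since $Y^{1-o}$ can be completed with the same parity.

For (W3), keep the child $z=o$ if $z\in X$, and either child if
$z\in Y^{1-o}$. Split if $z\in Y^o$ and $d_o\ge2$. If $z\in Y^o$ and
$d_o=1$, decide: each child has the parity of $Y^o$ as its value, since
the rest of $X$ can be set to $o$.

For (W2) and $z\notin X$, split using (W2) if $d_0+d_1\ge2$. Otherwise
keep the child in which the parities differ. For (W2) and $z\in X$ there
are four cases.
\begin{itemize}
\item If $p_0,p_1\ge2$, split by Pascal's rule for $M$.
\item If $p_o=1<p_{1-o}$, keep the child $z=1-o$, in which $M$ is still
$1$.
\item If $p_0=p_1=1$ and $d_o=\max(d_0,d_1)\ge1$, keep the child $z=o$,
rated by (W3).
\item If $p_0=p_1=1$ and $d_0=d_1=0$, the weight is $1/2$. The child $z=o$
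has the parity of $Y^o$ as its value, since the rest of $X$ can be set to
$o$. The two parities differ, so we decide.
\end{itemize}

For (W1) and $z\in X$, Pascal's rule shows that the expression in (W1) is
the sum of the same expression at the two children. A child with
$p_0,p_1\ge1$ is rated by (W1). At a child with $p_o=0$, the expression is
$2^{d-1-e+[d_{1-o}<d]}\le2^{d_o-1}$, and (W3) applies because $e<d$. So we
split.

For (W1) and $z\notin X$, split using (W1) if $e+1<d$. If $e+1=d$, the
weight is at most $2(R_0+R_1)\le8aM$ by~(\ref{eq-binom}). Both children
have $d_0+d_1=d$, so (W2) gives each of them at least $2^{d/2-2}M\ge4aM$.
Again we split.
\end{proof}

To \emph{read} a block is to branch on variables of $X$, in any order,
until $a$ of them have the same value $o$, and then on all of $Y^o$. For
each $v$, exactly
\[
\kappa_*=2^{d-1}\binom{2a}{a}
\]
of the resulting branches show $v$. The assignments and branchings that
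can occur while reading a block are called \emph{standard}. The
\emph{standard rating} of a standard assignment is the weight
$2^{d-1}(R_0+R_1)$ of (W1) before $o$ is determined. It is the weight
$2^{d_o-1}$ of (W3) while $Y^o$ is being read, and it is the value shown
once $Y^o$ is complete. A standard branching is a split or a decision
between standard ratings. Every other branching is wasteful, in the
following sense.

\begin{lemma}
\label{lem-waste}
Consider a non-standard branching at a standard assignment. Either both
children can be given the standard rating of the parent, or that rating is
a weight $\kappa$ and both children have a weight of at least
$(1+\frac1{2a})\kappa/2$.
\end{lemma}

\begin{proof}
If $o$ is not yet determined, the variable is in some $Y^b$. By (W1), both
children have weight $2^{d-2}(R_b+2R_{1-b})$, which is large enough
by~(\ref{eq-binom}). If $Y^o$ is being read, both children retain the
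weight $2^{d_o-1}$. This is by (W4) for a variable of $X$, and by (W3) for
a variable of $Y^{1-o}$. If $Y^o$ is complete, both children retain the
value, because $Y^{1-o}$ can still be completed with the same parity.
\end{proof}

\subsection{The Reduction}

Let $\varphi$ be an arbitrary formula on $N$ variables, and fix
$\varepsilon\in(0,1)$. By Spira's theorem~\cite{spira}, an equivalent
formula of depth $O(\log|\varphi|)$ can be found in polynomial time. Push
its negations to the variables and duplicate subformulae as needed. We may
then regard $\varphi$ as an expression of height $h=O(\log|\varphi|)$ with
literals in place of the constants. We take $h$ large enough that
$K=2^{h+1}\ge2a+1$.

A \emph{pattern} sets $a$ variables of $X$ to $1$ and $a-1$ to $0$, and
assigns nothing else. There are at least $2^g$ patterns, where
\[
g=\Big\lfloor\log_2\frac{(3a)!}{a!\,(a-1)!\,(a+1)!}\Big\rfloor
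=3a\log_23-O(\log a).
\]
Choose $2^g$ of them as \emph{codes} of the strings of $g$ bits.

Let $t=\lceil N/((1-\varepsilon)g)\rceil$, and let $\Phi$ be the formula
of Lemma~\ref{lem-deep}. We add dummy variables to $\varphi$ if $t$ is too
small. Give each variable of $\Phi$ its own block. For a clause
$C\in\Phi$, let $C^\uparrow$ be the set of all clauses $\neg\sigma$, where
$\sigma$ consists of one certificate for the falsifying value of each
variable of $C$. Let $\Phi^\uparrow=\bigcup_{C\in\Phi}C^\uparrow$. This
formula is unsatisfiable.

Let $\alpha$ be a partial assignment of $\Phi$, and give each unassigned
variable $i$ a weight $\kappa_i\ge1/2$. In a tree for $\Phi|\alpha$, the
weight of a node is the product of the weights of the variables branched
on above it. Let $W(\alpha,\kappa)$ be the least total weight of the
leaves of such a tree.

Let $W_0$ be this number when $\alpha$ is empty and all weights are
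$\kappa_*$. We compute $W_0$, and a tree $T$ attaining it, by dynamic
programming over the $3^t$ partial assignments. Choose a leaf $\lambda$ of
$T$ at depth at least $(1-\varepsilon)t$, and a clause $C_*\in\Phi$
falsified at $\lambda$. Distribute the $N$ variables of $\varphi$ among
the blocks of the variables assigned at $\lambda$, at most $g$ to a block.
A code in such a block then specifies values for its share of these
variables.

Obtain $S^\varphi$ from $S_h$ as follows. If a position holds the literal
$l$ in $\varphi$, replace its clause $A$ by all clauses $A\vee\neg\pi$,
where $\pi$ is a code that makes $l$ true, in the block holding the
variable of $l$. The other clauses of $S_h$ stay as they are. Let $D$
consist of all $K$ clauses with $h+1$ literals on $h+1$ new variables, and
let $u$ be one more new variable. Define
\begin{align*}
F&=(\Phi^\uparrow\cdot D)\cup(C_*^\uparrow\cdot S^\varphi),\\
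F'&=(\Phi^\uparrow\cdot D)\cup
(C_*^\uparrow\cdot S^\varphi\cdot\{u,\neg u\}).
\end{align*}
Both are unsatisfiable. Let $P$ contain all variables except $u$ and those
in the sets $X$. At a leaf of a tree for $F$, the formula $F'$ is reduced
to one that contains $\bot$ or both unit clauses $u$ and $\neg u$. Hence
\begin{equation}
\label{eq-sandwich}
\ell_P(F')\le L(F).
\end{equation}

\begin{lemma}
\label{lem-yes}
If $\varphi$ is satisfiable, then $L(F)\le KW_0-1$.
\end{lemma}

\begin{proof}
Encode a model of $\varphi$ by one code in each block on the path to
$\lambda$. Order the set $X$ of such a block so that the zeros of its code
come first and its ones next. Use any order in the other blocks. Replace
each branching of $T$ by a reading of its block in this order. The new
tree has $W_0$ leaves, each of which falsifies a clause of
$\Phi^\uparrow$.

One of the leaves arising from $\lambda$ contains all the chosen codes,
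and it falsifies a clause of $C_*^\uparrow$. By Lemma~\ref{lem-eval}, it
can be completed to a refutation of $F$ with $K-1$ leaves. Complete every
other leaf by branching on all variables of $D$, which gives $K$ leaves
each.
\end{proof}

\subsection{The Lower Bound}

Define $W^\circ(\alpha,\kappa)$ like $W(\alpha,\kappa)$, but counting only
the leaves that do not falsify $C_*$. Both functions
$V\in\{W,W^\circ\}$ have the following properties, directly from the
definition.
\begin{enumerate}
\item[(i)] Changing one weight from $\kappa_i$ to $\kappa_i'$ leaves at
least $\min(1,\kappa_i'/\kappa_i)$ times the old value of $V$.
\item[(ii)] $V(\alpha,\kappa)\le
\kappa_i(V(\alpha_0,\kappa)+V(\alpha_1,\kappa))$, where $\alpha_v$ extends
$\alpha$ by giving $i$ the value $v$.
\item[(iii)] If $\alpha$ falsifies a clause of $\Phi$, then $V\le1$. If it
falsifies $C_*$, then $W^\circ=0$.
\end{enumerate}

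\begin{lemma}
\label{lem-half}
If $\alpha$ does not falsify $C_*$, then
$W(\alpha,\kappa)\le2W^\circ(\alpha,\kappa)$.
\end{lemma}

\begin{proof}
Take a tree attaining $W^\circ$, and cut each path as soon as it falsifies
$C_*$. Each leaf that falsifies $C_*$ now has a sibling of the same weight
that satisfies $C_*$. Since all $\kappa_i\ge1/2$, the leaves of the
sibling's subtree weigh at least as much in total. These subtrees contain
no leaf that falsifies $C_*$, so they are pairwise disjoint. Thus the
uncounted leaves weigh no more than the counted ones.
\end{proof}

For a partial assignment $\rho$ of $F'$, we write
\[
\ell(\rho)=\ell_P(F'|\rho),\qquad
\delta(\rho)=L(D|\rho),\qquad \gamma(\rho)=L(S_h|\rho).
\]
Initially $\delta=K$ and $\gamma=K-1$, and assigning a variable of $D$
halves $\delta$. We say that $\rho$ is \emph{rated by} $(\alpha,\kappa)$
if a rating has been chosen for each block, with $\alpha$ listing the
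values and $\kappa$ the weights.

\begin{lemma}
\label{lem-general}
For every $\rho$,
\begin{enumerate}
\item[(a)] $\ell(\rho)\ge\min(\delta(\rho),\gamma(\rho))$.
\end{enumerate}
If $\rho$ is rated by $(\alpha,\kappa)$, then also
\begin{enumerate}
\item[(b)] $\ell(\rho)\ge\min(\delta(\rho),\gamma(\rho))\,W(\alpha,\kappa)$;
\item[(c)] $\ell(\rho)\ge\delta(\rho)\,W^\circ(\alpha,\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each clause of $F'$ comes from some $C\in\Phi$. It contains a clause of
$C^\uparrow$ and a clause of $D$ or of $S_h$, which we call its
\emph{tail}. The tail is from $S_h$ only if $C=C_*$, and all its variables
are protected. We use induction on the number of unassigned variables.

For (a), a falsified clause has a falsified tail, so the minimum is $1$.
Propagation changes neither $\delta$ nor $\gamma$. At a branching, each of
$\delta$ and $\min(\delta,\gamma)$ is at most the sum of its values at the
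children, since at most one of $\delta,\gamma$ changes. This proves (a).

Now let $B$ be the right-hand side of (b) or of (c). By (iii),
\begin{quote}
$(*)$ if $\alpha$ falsifies $C$, and $\rho$ falsifies the tail of a clause
coming from $C$, then $B\le1$.
\end{quote}

Suppose that $\rho$ falsifies a clause coming from $C$. Each block of $C$
shows its falsifying value, so it must be rated by that value. Hence $(*)$
applies.

Suppose that $\ell(\rho)$ is attained by a branching. If the variable is
in no block, we retain the ratings and argue as for (a). Otherwise we
apply Lemma~\ref{lem-rate}. By (i), a kept child has a bound of at least
$B$, and the bounds of the children in a split add up to at least $B$. By
(ii), so do the bounds of the children in a decision.

Finally, suppose that $\ell(\rho)=\ell(\rho\cup\{l\})$ is attained by
propagation. Then $\rho\cup\{\neg l\}$ falsifies a clause coming from some
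$C$, and $\rho$ already falsifies its tail. If $\alpha$ falsifies $C$, we
are done by $(*)$. Otherwise some block of $C$ is not rated by its
falsifying value $v$. This block does not show $v$ under $\rho$, but does
under $\rho\cup\{\neg l\}$. So the variable of $l$ is in its set $X$, and
it is the only such block of $C$.

Apply Lemma~\ref{lem-rate} to this variable. The child $\neg l$ shows $v$,
so its only possible rating is the value $v$. A split is therefore
impossible. A kept child must be the child $l$, and then the claim follows
by induction. In a decision the weight is $1/2$, and the child $\neg l$
has a bound of at most $1$ by $(*)$. By (ii) and induction,
$B\le\frac12(1+\ell(\rho\cup\{l\}))\le\ell(\rho)$.
\end{proof}

Bound (b) gives $(K-1)W_0$ at the root. We now raise this to $KW_0$ when
$\varphi$ is unsatisfiable. Call $\rho$ \emph{standard} if it assigns only
variables of blocks and is standard on each block.

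\begin{lemma}
\label{lem-end}
If $\varphi$ is unsatisfiable and $\rho$ is standard, then
$\ell(\rho)\ge K$.
\end{lemma}

\begin{proof}
In each block, $\rho$ assigns at most $2a-1$ variables of $X$, so it
contains at most one code. Replace each literal of $\varphi$ by true if a
code contained in $\rho$ makes it true, and by false otherwise. The
literals replaced by true are consistent, so the resulting expression
$\psi$ is false. For a partial assignment $\tau$ to the variables of
$S_h$, let $\gamma'(\tau)=L(S(\psi)|\tau)\ge\gamma(\tau)$. We prove, by
induction on the number of unassigned variables, that
\[
\ell(\rho\cup\tau)\ge\min(\gamma'(\tau),\gamma(\tau)+1).
\]
For empty $\tau$, the right-hand side is $K$ by Lemma~\ref{lem-eval}.

If $\tau$ falsifies a clause of $S(\psi)$, then $\gamma'(\tau)=1$ and there
is nothing to prove. Otherwise, every clause of $F'$ whose tail is in $D$
or in $S(\psi)$ has a protected literal that is not false. Every other
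clause contains a literal of $u$ and some $\neg\pi$ with
$\pi\not\subseteq\rho$, so it has two literals that are not false. Hence
$\ell(\rho\cup\tau)$ is attained by a branching.

If its variable is in $S_h$, apply the induction hypothesis to the
children $\tau_0,\tau_1$. The sum is at least
$\gamma'(\tau_0)+\gamma'(\tau_1)$ or at least
$\gamma(\tau_0)+\gamma(\tau_1)+1$, and either suffices. For any other
variable, Lemma~\ref{lem-general}(a) gives a sum of at least
$2\min(K/2,\gamma(\tau))$. This is at least $\gamma(\tau)+1$, because
$1\le\gamma(\tau)\le K-1$.
\end{proof}

\begin{lemma}
\label{lem-no}
If $\varphi$ is unsatisfiable, then $\ell_P(F')\ge KW_0$.
\end{lemma}

\begin{proof}
We show that $\ell(\rho)\ge KW$ for every standard $\rho$, where
$W=W(\alpha,\kappa)$ is computed from the standard ratings. The empty
assignment gives the lemma. We use induction on the number of unassigned
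variables.

If $\alpha$ falsifies $C_*$, then $W\le1$ and Lemma~\ref{lem-end} applies.
Assume that it does not. All tails are nonempty and unassigned, so
$\ell(\rho)$ is attained by a branching. There are four cases.
\begin{enumerate}
\item The branching is standard in some block. The children are standard,
and the claim follows by induction from (i) or (ii).
\item It is non-standard in some block. By Lemma~\ref{lem-waste}, (i) and
Lemma~\ref{lem-general}(b), the sum is at least
$(K-1)(1+\frac1{2a})W\ge KW$.
\item The variable is $u$ or belongs to $D$. By
Lemma~\ref{lem-general}(b), each child contributes at least $KW/2$.
\item The variable belongs to $S_h$. By Lemma~\ref{lem-general}(c) and
Lemma~\ref{lem-half}, each child contributes at least
$KW^\circ\ge KW/2$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}
\label{thm-red}
For every $\varepsilon\in(0,1)$, and for both backtracking and DPLL, there
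is an algorithm with the following property. Given an arbitrary formula
$\varphi$ on $N$ variables, it runs in time
$2^{\varepsilon N}\poly(|\varphi|)$ and outputs a number $k$ and an
unsatisfiable set of $\poly(|\varphi|)$ clauses on at most
\[
(1+\varepsilon)\frac{N}{\log_23}+O(\log|\varphi|)
\]
variables. This set has a search tree of size at most $k$ if and only if
$\varphi$ is satisfiable. The hidden constants depend only on
$\varepsilon$.
\end{theorem}

\begin{proof}
Carry out the construction with $\varepsilon/3$ in place of $\varepsilon$,
and let $k=KW_0-2$. Output $F$ for backtracking and $(F')^P$ for DPLL. By
(\ref{eq-sandwich}) and Lemma~\ref{lem-yes}, both $L(F)$ and $\ell_P(F')$
are at most $KW_0-1$ if $\varphi$ is satisfiable. By (\ref{eq-sandwich})
and Lemma~\ref{lem-no}, both are at least $KW_0$ otherwise. With
Lemma~\ref{lem-twin}, this proves correctness.

There are at most $t(3a+4d)+O(h)$ variables. As $a$ grows, $(3a+4d)/g$
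tends to $1/\log_23$, and $1/(1-\varepsilon/3)<1+\varepsilon$. So the
bound on the variables holds for a large constant $a$. Finding $\Phi$,
$W_0$ and $\lambda$ takes time $2^{O(t)}$, where the constant in the
exponent does not depend on $a$. For large $a$ this is
$O(2^{\varepsilon N})$. Each set $C^\uparrow$ has constant size, so the
output has $O(t2^h+4^h)$ clauses.
\end{proof}

\begin{corollary}
\label{cor-three}
For backtracking and for DPLL, OBV and OTS can be solved in time
$3^n\poly(|F|)$ on formulae with $n$ variables. Under
Assumption~\ref{ass}, neither can be solved in time $b^n\poly(|F|)$ for
any $b<3$, even on unsatisfiable formulae.
\end{corollary}

\begin{proof}
The upper bound was noted at the start of this section. Suppose that OTS
has an algorithm with base $b$; we may assume $2<b<3$. By
Theorem~\ref{thm-red}, the satisfiability of $\varphi$ can be decided in
time
\[
\big(2^{\varepsilon N}+2^{(1+\varepsilon)N\log_3b}\big)\poly(|\varphi|).
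\]
For small $\varepsilon$ this contradicts Assumption~\ref{ass}.

Now suppose that OBV has such an algorithm. We can build an optimal tree
of an unsatisfiable formula by finding an optimal variable and recursing
on both branches. At depth $j$ there are at most $2^j$ formulae, each with
at most $n-j$ variables. The total time is
$\sum_j2^jb^{n-j}\poly(|F|)=b^n\poly(|F|)$. So OTS has an algorithm with
base $b$ as well.
\end{proof}

\section{Regular and General Resolution}
\label{sec-res}

Fix one of the two systems, regular or general resolution. All refutations
in this section are in that system, and $s(F)$ is the least size of a
refutation of $F$. The notation of Section~\ref{sec-dpll} is no longer in
use.

We turn a graph $G$ with exponentially many vertices into a formula whose
optimal size is within $K/4$ of $K\cdot\vc(G)$. Here $\vc(G)$ is the least
size of a vertex cover of $G$, and $K$ is the optimal size of a fixed hard
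formula. We do not know how to compute $K$ efficiently. This does no harm,
because the optimal choice only compares two sizes.

\subsection{Comparing Vertex Covers}

A \emph{succinct graph} is a loopless undirected graph on $\{0,1\}^n$,
given by a circuit for adjacency and a circuit for a proper coloring
$\chi$ with six colors.

We use the succinct form of the Cook--Levin theorem~\cite{py}. For every
$A\in\NEXP$ there are a polynomial $r$ and 3-CNF formulae $\varphi_y$,
with $2^{r(|y|)}$ variables and as many clauses, such that $\varphi_y$ is
satisfiable exactly when $y\in A$. The $i$-th clause of $\varphi_y$ is
computable in polynomial time from $y$ and $i$. Literals and clauses may
be repeated. The first part of the next proof is Krentel's lexicographic
argument~\cite{krentel}.

\begin{lemma}
\label{lem-vc}
For every language in $\PNEXP$, an input $z$ can be mapped in polynomial
time to two succinct graphs $G_1,G_2$ with the same $n$, such that
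$\vc(G_1)<\vc(G_2)$ if $z$ is in the language and $\vc(G_1)>\vc(G_2)$
otherwise.
\end{lemma}

\begin{proof}
We may assume that the oracle machine runs in polynomial time and asks
exactly $p=\poly(|z|)$ questions, whatever the answers. Call a string
$b\in\{0,1\}^p$ of answers \emph{supported} if, in the run with these
answers, every question answered $1$ belongs to the oracle. The string
$b^*$ of correct answers is supported. At the first place where another
supported string differs from it, the question is the same, so $b^*$ has a
$1$ there. Thus $b^*$ is the largest supported string, read as a binary
number.

Let $f_1(b)=4b+2$ if the run with answers $b$ accepts, and $f_1(b)=4b$
otherwise. Let $f_2(b)=4b+1$. Both functions are increasing, and
$f_1(b^*)-f_2(b^*)$ is $1$ if $z$ is accepted and $-1$ if not. The set of
triples $(z,i,j)$ with $j\le f_i(b^*)$ is in $\NEXP$: guess $b$, verify
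that it is supported, and test $j\le f_i(b)$. Writing $j$ with $p+2$ bits,
we obtain formulae $\varphi_{z,i,j}$ that all have $2^r$ variables and
$2^r$ clauses for the same $r$.

Turn each formula into a graph, modifying the textbook reduction slightly.
Join the two literals of each variable by an edge. For each clause take a
clique on four vertices. Join its first three vertices to the respective
literals of the clause, and its fourth to one extra vertex common to all
clauses.

A cover needs one vertex per variable and three per clause, that is,
$B=2^{r+2}$ vertices. A cover of size $B$ omits the extra vertex, so it
contains all fourth vertices. The vertex it omits in each clique is then
joined to a literal in the cover, and these literals satisfy the formula.
Conversely, a model gives a cover of size $B$ in the same way. There is
always a cover of size $B+1$: take the extra vertex, the first three
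vertices of each clique, and one literal per variable.

Let $G_i$ be the disjoint union of these graphs over all $j$. Then
\[
\vc(G_i)=2^{p+2}(B+1)-f_i(b^*)-1 .
\]
Use four colors for the positions in a clique, one for the positive
literals and the extra vertices, and one for the negative literals. Name
the vertices by strings of polynomial length $n$, and leave unused names
isolated. Adjacency and colors are computable in polynomial time.
\end{proof}

\subsection{Wide Steps}

Take a 3-regular graph with $m$ vertices in which every set $Q$ of at most
$m/2$ vertices has at least $c|Q|$ outgoing edges, for a fixed $c>0$. Such
graphs can be constructed in polynomial time, with $m$ within a constant
factor above any prescribed number~\cite{ajtai}. Let $H$ be its Tseitin
formula. It has a variable for each edge. For each vertex it has four
clauses of three literals, which prescribe the parity of the incident
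edges. The prescribed parities have an odd sum. Every general resolution
refutation of $H$ has size $2^{\Omega(m)}$~\cite{urq87,bw}. We put
\[
K=s(H)\ge2^{\Omega(m)}.
\]

\begin{lemma}
\label{lem-wide}
For every $\omega\ge1$, every refutation of $H$ has at least
$K-2^{O(\omega\log m)}$ steps whose clauses have $\omega$ or more literals.
\end{lemma}

\begin{proof}
Call these steps \emph{wide} and the others \emph{narrow}. There are
$2^{O(\omega\log m)}$ clauses with fewer than $\omega$ literals. In
general resolution we can keep only the first occurrence of each clause.
At least $K$ steps remain, which proves the claim.

Merging equal clauses may destroy regularity, so the regular case needs
more care. We use a dichotomy familiar from the study of regular
refutations of these formulae (see~\cite{irss}). Consider a narrow step
with clause $C$. The parity equations of the vertices whose clauses are
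used to derive it have no solution that falsifies $C$. Hence, once the
assignment falsifying $C$ is substituted, the equations of some set $Q$ of
these vertices add up to $0=1$. All edges leaving $Q$ occur in $C$, so by
expansion $|Q|\le\omega/c$ or $|Q|\ge m-\omega/c$. Moreover, every edge
incident to $Q$ occurs in a leaf used to derive $C$. Such an edge either
occurs in $C$ or is a pivot in the derivation of $C$.

Suppose that $|Q|\ge m-\omega/c$. Then all but $\omega+3\omega/c$ edges
are pivots in the derivation of $C$. By regularity, the step is within
distance $\omega+3\omega/c$ of the root. There are only $2^{O(\omega)}$
such steps.

For every other narrow step, $|Q|\le\omega/c$. A subclause of $C$ has a
regular derivation from the clauses of $Q$ with at most $2^{3\omega/c}$
steps, whose pivots are edges incident to $Q$ and not in $C$. Fix one such
derivation for each of the $2^{O(\omega\log m)}$ pairs $(C,Q)$. Replace
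each of these narrow steps by a weakening of the conclusion of the fixed
derivation. The new pivots used to derive such a node were already pivots
in its old derivation, so the refutation stays regular. It now consists of
some of the old wide steps and $2^{O(\omega\log m)}$ other steps. By
Lemma~\ref{lem-restr} with the empty assignment, it has at least $K$
steps.
\end{proof}

\subsection{From Covers to Refutations}

Let $G$ be a succinct graph whose description has length $\nu\ge n$, and
take $H$ with $m\ge\nu^2$. We give each vertex of $G$ a copy of $H$. The
copies are drawn from a polynomial pool of variables, using the designs of
Nisan and Wigderson~\cite{nw}.

Choose a prime $q$ between $2m$ and $4m$, and identify the variables of
$H$ with distinct elements of $\mathbb F_q$. For $v\in\{0,1\}^n$, let
$f_v$ be the polynomial of degree below $n$ whose coefficients are the
bits of $v$. Let $H_v$ be $H$ with each variable $e$ renamed
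$y_{e,\chi(v),f_v(e)}$. The copies of two distinct vertices share fewer
than $n$ variables. The copies of adjacent vertices share none.

Let $\mathcal C$ be the set of all clauses obtained from a clause of $H$
by choosing a color $i$ and renaming each variable $e$ as some
$y_{e,i,x}$ with $x\in\mathbb F_q$. It has $O(mq^3)$ members and contains
every $H_v$. Build a circuit of size $\poly(m)$, with gates of fan-in at
most two, that reads a pair $(u,v)$ of vertices. Its gate $\mathit{out}$
is true when $u$ and $v$ are adjacent. For each $C\in\mathcal C$, its gate
$g_C$ is true when $u$ and $v$ are adjacent and $C\in H_u\cup H_v$. The
formula $F_G$ has a variable for each input and each gate, besides the
$y$-variables. It consists of
\begin{enumerate}
\item the usual clauses defining the gates;
\item the unit clause $\mathit{out}$;
\item the clauses $\neg g_C\vee C$, for $C\in\mathcal C$.
\end{enumerate}
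Its clauses have at most four literals.

\begin{lemma}
\label{lem-sum}
If $m\ge\nu^2$ and $m$ exceeds an absolute constant, then $F_G$ is
unsatisfiable and $|s(F_G)-K\cdot\vc(G)|\le K/4$.
\end{lemma}

\begin{proof}
For the upper bound, take a least vertex cover. For each $v$ in it, repeat
an optimal refutation of $H_v$ on the clauses $\neg g_C\vee C$. In $K$
steps this derives a clause $A_v$ made of literals $\neg g_C$ with
$C\in H_v$.

For every input pair, the correct evaluation of the circuit falsifies
$\mathit{out}$ or one of the clauses $A_v$. Start from that clause, and
take the last gate in topological order that occurs in it. Resolve on that
gate with the defining clause that forces its value under the evaluation.
The resolvent is still false, and only has earlier gates. Repeating this,
we reach a clause on the inputs that is falsified by the pair. The clauses
obtained for all pairs have a regular refutation with fewer than $2^{2n}$
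steps. Along any path, the pivots are first $y$-variables, then gates,
then inputs. So the whole refutation is regular if the refutation of $H$
is. Its size is at most
$K\cdot\vc(G)+2^{2n}\poly(m)\le K\cdot\vc(G)+K/4$, since $n\le\sqrt m$.

For the lower bound, let $\Pi$ be a refutation of $F_G$ with $R$ steps,
and let $\omega=7n+3$. We use a random assignment to eliminate wide
clauses, as in~\cite{bp}. Let $\beta$ be a uniformly random assignment to
all $y$-variables. Call a step of $\Pi$ \emph{bad} if there are an edge
$\{u,v\}$ and a vertex $x\notin\{u,v\}$ such that
\begin{itemize}
\item its clause has at least $\omega$ variables of $H_x$, and
\item $\beta$ falsifies all its literals on variables of $H_x$ that are
not in $H_u\cup H_v$.
\end{itemize}
The second condition concerns at least $\omega-2n$ literals, and there are
at most $2^{3n}$ choices of $u,v,x$. So a step is bad with probability at
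most $2^{5n-\omega}$. Fix $\beta$ with at most $2^{5n-\omega}R$ bad steps.

For each edge $\{u,v\}$, taken in a fixed order, let $\rho_{uv}$ evaluate
the circuit on $(u,v)$ and agree with $\beta$ on the $y$-variables outside
$H_u\cup H_v$. Then $F_G|\rho_{uv}=H_u\cup H_v$, and
Lemma~\ref{lem-restr} gives a refutation of this formula. The two copies
share no variable, so this refutation uses only one of them. We say that
the edge \emph{selects} the corresponding endpoint. The selected vertices
form a cover $U$.

For each $v\in U$, fix an edge $e_v$ that selects it. These edges are
distinct. By Lemmas~\ref{lem-wide} and~\ref{lem-restr}, there is a set
$\Pi_v$ of at least $K-E$ steps of $\Pi$, where $E=2^{O(\omega\log m)}$,
whose clauses have at least $\omega$ variables of $H_v$ and are not
satisfied by $\rho_{e_v}$.

Suppose that a step lies in $\Pi_v$ and in $\Pi_x$, with $v\ne x$. As
$e_v\ne e_x$, we have $x\notin e_v$ or $v\notin e_x$. In either case the
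step is bad. So a step that is not bad lies in at most one set $\Pi_v$,
and a bad step lies in at most $2^n$. Therefore
\[
\vc(G)\,(K-E)\le\sum_{v\in U}|\Pi_v|\le(1+2^{6n-\omega})R .
\]
Since $\vc(G)\le2^n$, it follows that
$R\ge K\cdot\vc(G)-2^nE-2^{7n-\omega}K$. The last term is $K/8$, and
$2^nE=2^{O(\sqrt m\log m)}\le K/8$ for large $m$.
\end{proof}

\begin{theorem}
\label{thm-orp}
ORP is $\PNEXP$-complete, for regular and for general resolution. Hardness
holds for unsatisfiable formulae whose clauses have at most four literals.
\end{theorem}

\begin{proof}
If $F$ has $n$ variables, only refutations of size below $2^n$ matter.
Such a refutation can be guessed and checked, for regularity too, in
exponential time. So it is in $\NEXP$ to decide whether $F$ has a
refutation of size at most a given binary number, optionally containing a
given step. Binary search with this oracle finds $s(F)$, or finds that $F$
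is satisfiable. One more question decides ORP.

For hardness, take $G_1,G_2$ from Lemma~\ref{lem-vc}. Build $F_{G_1}$ and
$F_{G_2}$ on disjoint variables from the same $H$, with $m$ polynomial and
large enough for Lemma~\ref{lem-sum}. The two cover numbers differ by at
least $1$. Hence $s(F_{G_1})<s(F_{G_2})$ if the input is in the language,
and $s(F_{G_1})>s(F_{G_2})$ otherwise.

As in~\cite{lib06}, we mark each formula with a known optimal first step
and take the union. Let $F_i$ be $F_{G_i}$ with its clause
$\mathit{out}_i$ replaced by the pair
\[
\mathit{out}_i\vee x_i,\qquad \mathit{out}_i\vee\neg x_i ,
\]
where $x_i$ is new. The other clauses are satisfied by evaluating the
circuit on a pair $(v,v)$. So every refutation of $F_i$ uses one of the
two new clauses, and has a step with pivot $x_i$. Restricting by
$\neg x_i$, Lemma~\ref{lem-restr} gives $s(F_i)\ge s(F_{G_i})+1$. This
bound is attained by resolving the pair and continuing with an optimal
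refutation of $F_{G_i}$, which must use $\mathit{out}_i$. Doing so
preserves regularity.

Since $F_1$ and $F_2$ share no variable, a refutation of $F_1\cup F_2$
uses only one of them. The marked pair of $F_1$ is therefore optimal for
$F_1\cup F_2$ if and only if $s(F_1)\le s(F_2)$. This holds exactly when
the input is in the language.
\end{proof}

In these instances, all optimal pairs lie in the same half of the union.
So producing \emph{any} optimal pair is enough to decide the language.

\begin{corollary}
For regular and for general resolution, ORP is in neither $\mathrm{NP}$
nor $\mathrm{coNP}$. It is not in $\mathrm{PSPACE}$ unless
$\mathrm{PSPACE}=\NEXP$. It is in neither $\NEXP$ nor $\mathrm{coNEXP}$
unless these two classes coincide.
\end{corollary}

\begin{proof}
The class $\PNEXP$ contains $\NEXP$ and $\mathrm{coNEXP}$, and
$\mathrm{NP}\ne\NEXP$ by the nondeterministic time hierarchy theorem.
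\end{proof}

\section{Conclusions}
\label{sec-concl}

The optimal choice in regular resolution, which~\cite{lib06} showed to be
NP-hard and coNP-hard, is $\PNEXP$-complete, and so is the optimal choice
in general resolution. By Hemachandra's theorem~\cite{hem}, this class
equals $\mathrm{NP}^{\NEXP}$ and the whole strong exponential hierarchy.
For DPLL and backtracking, the optimal base of the running time is $3$
under Assumption~\ref{ass}. This is a different measure from the
$\Delta^p_2[\log n]$-hardness of~\cite{lib06}. Neither statement implies
the other directly, since a polynomial reduction need not preserve the
number of variables.

Apart from~\cite{lib00,lib06}, the closest earlier work is about proof
size. Finding shortest resolution proofs is NP-hard~\cite{iwama}, and so
is approximating their size~\cite{abmp}. Atserias and M\"uller~\cite{am}
proved that automating resolution is NP-hard, through a very large gap
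between two sizes. Lemma~\ref{lem-sum} gives a different kind of control:
it separates exponentially many consecutive levels of size, which lets a
single comparison encode all the answers of an oracle. Other measures of
proofs have been classified exactly. Width is EXPTIME-complete and regular
width is PSPACE-complete~\cite{berkholz}, and depth is
PSPACE-complete~\cite{chan}.

On running time, de Rezende~\cite{dr} gave a conditional quasi-polynomial
lower bound for automating tree-like resolution. That bound is measured
against the size of the proof, while ours is measured against the number
of variables. Encoding groups of bits by three-valued states, in order to
obtain the base $3$, is known from lower bounds for graphs of bounded
treewidth~\cite{lms}. In our setting the third state is ``unassigned'',
which no clause can test. The blocks of Section~\ref{sec-dpll} get around
this by making it wasteful to assign any further variable.

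Some questions remain. The clauses in Theorem~\ref{thm-red} have
logarithmically many literals, and we have not determined the best base
for 3-CNF. We do not know whether arbitrary formulae can be replaced by
arbitrary circuits in that theorem. Finally, our proof of
Theorem~\ref{thm-orp} needs clauses of four literals, and the case of
three is not covered.

\end{document}
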